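\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{cite,titlesec,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\titleformat{\section}{\large\normalfont\scshape}{\thesection}{1em}{}
\renewcommand{\thesection}{\Roman{section}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Uniform Lipschitz Stabilizability Forces a Complete Doubling Geodesic Space to Be a Finsler Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The intrinsic converse Lyapunov theorem on a Riemannian manifold starts from a Lipschitz system with an exponentially stable equilibrium. We ask which state spaces carry such a system at every point, with uniform constants and on balls of a fixed radius $R$. The question makes sense in a metric space: the flow should stretch and shrink distances at a bounded exponential rate, and its speed should be at most linear in the distance to the equilibrium. We prove that a complete doubling geodesic space with this property is a $\mathcal{C}^{1,\alpha}$ manifold with a H\"older continuous Finsler metric, and that every ball of radius $R$ lies in one bi-Lipschitz chart of controlled distortion. If the stability is global, the space is a normed space. For Riemannian manifolds of dimension $n\geq2$ and vector fields with uniformly bounded covariant derivative, balls of radius $r\le R$ are Euclidean up to a factor $1+C(r/R)^{1/(n-1)}$, and this exponent is sharp.
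\end{abstract}

\section{Introduction}

A converse Lyapunov theorem turns the stability of a system into a function that certifies it. Such a theorem is useful only on state spaces which carry systems satisfying its hypotheses. In $\R^n$ this is never an issue: any set-point $q$ is stabilized by $\dot x=q-x$, with gain, overshoot and decay rate independent of $q$. On a curved space it is a real restriction.

In this paper, we study the structure which this restriction imposes. Our starting point is the converse theorem of Wu \cite{wu} for exponentially stable systems that are Lipschitz with respect to parallel transport. Its Lyapunov function involves only the distance and the flow. It is therefore not tied to a coordinate neighborhood, unlike the earlier construction in \cite{taringoo}. The paper \cite{wu} ends by suggesting that, topology aside, Lyapunov stability on manifolds is not essentially different from the Euclidean case, and by proposing Finsler manifolds as the next setting. This raises two questions. How far from Euclidean can the domain of such a theorem be? And how far beyond Riemannian manifolds can its hypotheses be met? We answer both when every point has to be stabilized with the same constants. On a homogeneous space, this is the same as stabilizing one point.

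Several earlier results bear on these questions. The classical obstructions to stabilization are topological \cite{wilson,bhat}, and take the manifold as given. A metric obstruction is known in optimization: on a Hadamard manifold with curvature bounded above by a negative constant, no strongly convex function has a globally Lipschitz gradient \cite{hamilton,criscitiello}. In metric geometry, a differentiable structure can be derived from symmetry. Berestovskii showed that locally compact, finite-dimensional geodesic spaces with a transitive isometry group are sub-Finsler manifolds, see \cite{berestovskii}. Le Donne characterized Carnot groups by adding a dilation \cite{ledonne15}, and treated bi-Lipschitz homogeneity when the maps come from a given Lie group action \cite{ledonne11}. Without symmetry, Reifenberg theorems give bi-H\"older charts to spaces that are already known to be close to Euclidean or normed spaces at all small scales \cite{cheeger,bate}. Closeness without a rate does not give a $\mathcal{C}^{1,\alpha}$ structure \cite{colding}.

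We assume no manifold structure, no curvature bound and no symmetry. Call a space \emph{regulable} with radius $R$ if each point attracts its $R$-ball exponentially under a time-varying flow obeying the metric estimates of a Lipschitz system, with uniform constants (Definition \ref{def:reg}). We prove the following.
\begin{enumerate}
\item A complete doubling geodesic space that is regulable is a Finsler manifold with a H\"older continuous metric. Each $R$-ball lies in a single bi-Lipschitz chart, whose distortion depends only on the constants of the flows and the doubling constant (Theorem \ref{thm:main}).
\item A proper geodesic space is regulable with $R=\infty$ if and only if it is a finite-dimensional normed space (Theorem \ref{thm:global}).
\item In the Riemannian setting of \cite{wu}, in dimension $n\ge 2$, uniform stabilizability of all points makes the $r$-balls Euclidean up to a factor $1+C(r/R)^{1/(n-1)}$. The exponent cannot be improved (Theorem \ref{thm:sharp}).
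\end{enumerate}
So, for uniform set-point regulation on complete doubling geodesic spaces, there is nothing beyond Finsler manifolds, and the ball of attraction is always a coordinate domain.

The proofs rest on two ideas. First, a flow heading for a distant target moves points a definite distance in a very short time, and so it acts almost as an isometry. Second, Gleason's smoothing argument from the solution of Hilbert's fifth problem \cite{gleason} can be made to work for such almost isometries, although they do not form a locally compact group.

Section \ref{sec:pre} collects the metric notions and defines regulability. Section \ref{sec:main} proves the structure theorems. Section \ref{sec:app} gives applications, including the sharp Riemannian estimate.

\begin{notation}
$\X$: the state space; $d$: its distance; $B(x,r)$: the closed ball; $B_V(r)$: the closed ball about $0$ in a normed space $V$; $e_i$: the standard basis of $\R^k$; $\nabla$: the Levi-Civita connection; $\phi_{t,s}$: the transition map of a system from time $s$ to time $t$; $\sigma(g)$: the \emph{distortion} of a map $g$, that is, the least $\sigma\geq0$ with $e^{-\sigma}d(x,y)\le d(gx,gy)\le e^{\sigma}d(x,y)$ for all $x,y$.
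\end{notation}

\section{Preliminaries\label{sec:pre}}

\subsection{Metric spaces}

A metric space is \emph{proper} if its closed balls are compact. It is \emph{$N$-doubling up to $R$} if every ball of radius $r\le R$ is covered by $N$ balls of radius $r/2$. A complete geodesic space with this property is proper. By a \emph{Finsler manifold} we mean a $\mathcal{C}^1$ manifold without boundary, with a continuous field of norms on its tangent spaces and the associated length distance. The norms need not be smooth or strictly convex.

We use pointed Gromov--Hausdorff convergence freely \cite{bbi}. Along a convergent sequence of proper spaces, uniformly bi-Lipschitz homeomorphisms with bounded displacement at the base points subconverge to a homeomorphism. Also, every real Lipschitz function on the limit is a locally uniform limit of functions with the same Lipschitz constant. We shall need the following classical facts.

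\begin{theorem}\label{thm:classical}
\leavevmode
\begin{enumerate}
\item[a.] (Gleason, Yamabe, Iwasawa; see \cite{mz,iwasawa}) A connected locally compact group $G$ has a largest compact normal subgroup. The quotient by it is a Lie group without nontrivial compact normal subgroups, and one-parameter subgroups of the quotient lift to $G$.
\item[b.] (Berestovskii \cite[Theorem 14]{berestovskii}) A translation-invariant geodesic metric on $\R^k$ that induces the usual topology comes from a norm.
\item[c.] (Mazur--Ulam) A surjective isometry of a normed space is affine. In particular, it is a translation if its displacement is bounded.
\end{enumerate}
\end{theorem}

\subsection{Stability notions on metric spaces}

A \emph{system} on $\X$ is a family of homeomorphisms $\phi_{t,s}:\X\to\X$, $t\ge s\ge0$, with $\phi_{s,s}=\mathrm{id}$ and $\phi_{t,\tau}\phi_{\tau,s}=\phi_{t,s}$.

\begin{definition}\label{def:reg}
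Let $K\ge1$, $\lambda,L>0$ and $0<R\le\infty$. A system is a \emph{regulator} for $q\in\X$ if, for all $t\ge s\ge0$,
\begin{align}
\sigma(\phi_{t,s})&\le L(t-s),\tag{R1}\\
d(\phi_{t,s}x,x)&\le (e^{L(t-s)}-1)\,d(x,q)\qquad\forall x\in\X,\tag{R2}\\
d(\phi_{t,s}x,q)&\le Ke^{-\lambda(t-s)}d(x,q)\qquad\quad\forall x\in B(q,R).\tag{R3}
\end{align}
The space is \emph{regulable} with radius $R$ if every point has a regulator with the same $K,\lambda,L,R$. No continuity in $q$ is required.
\end{definition}

Here (R1) is the estimate of \cite[Lemma 1]{wu}, (R2) is the integrated form of the speed bound $L\,d(x,q)$, and (R3) is exponential stability. The next lemma shows that the Riemannian case is covered, including the doubling condition.

\begin{lemma}\label{lem:riem}
Let $\X$ be a complete connected Riemannian $n$-manifold.
\begin{enumerate}
\item If $f(t,x)$ is a $\mathcal{C}^1$ vector field with $|\nabla f|\le L$ and $f(t,q)=0$, then its flow satisfies (R1) and (R2). Any $\mathcal{C}^1$ curve with $|\dot z-f(t,z)|\le\varepsilon$ satisfies
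\begin{equation}\label{eq:gronwall}
d(z(t),\phi_{t,0}z(0))\le\varepsilon(e^{Lt}-1)/L.
\end{equation}
\item If $\X$ is regulable with radius $R$, it is $N$-doubling up to $R/4$, with $N$ depending only on $n,K,L/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|f|\le L\,d(\cdot,q)$, so solutions do not escape in either time direction. The variational equation $\frac{\mathrm{D}}{\mathrm{d}t}J=\nabla_Jf$ bounds the differentials of $\phi_{t,s}^{\pm1}$ by $e^{L(t-s)}$. This gives (R1), and integrating the speed gives (R2). The curve $s\mapsto\phi_{t,s}z(s)$ has speed at most $\varepsilon e^{L(t-s)}$, which gives \eqref{eq:gronwall}.

For the second claim, (R1) and (R3) give $\operatorname{vol}B(q,r)\le(2K)^{nL/\lambda}\operatorname{vol}B(q,r/2)$ for all $q$ and $r\le R$. The usual packing argument applies.
\end{proof}

For a $\mathcal{C}^1$ field, the Lipschitz condition of \cite{wu} implies $|\nabla f|\le L$.

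\section{Structure theorems for regulable spaces\label{sec:main}}

In all proofs we rescale time so that $L=1$. We fix $T$ with $Ke^{-\lambda T}=1/2$ and put $\delta=e^{-T}/(2T)$. The letters $c,C$ denote positive constants that may change from line to line and depend only on $K$, $L/\lambda$ and the doubling constant. In this section $|\cdot|$ is the $\ell^1$ norm on $\R^k$.

\subsection{The global case}

If the target lies off a set, the regulator must push some point of that set away from it at a definite speed.

\begin{lemma}\label{lem:drift}
Let $\X$ be proper, $\phi$ a regulator for $q$, and $Z$ a closed set with $0<r=d(q,Z)\le R$. Let $\Delta=T/m$ for an integer $m\ge1$. Then there are $t\ge0$ and $z\in Z$ with
\[
d(z,q)\le(2K+1)r,\qquad d(\phi_{t+\Delta,t}z,Z)\ge\delta r\Delta .
\]
\end{lemma}

\begin{proof}
Let $y_0\in Z$ be nearest to $q$, let $y_i=\phi_{i\Delta,0}y_0$, and let $z_i\in Z$ be nearest to $y_i$. Then $d(y_i,q)\le Kr$, so $d(z_i,q)\le(2K+1)r$. Put $\omega=\max_{i<m}d(\phi_{(i+1)\Delta,i\Delta}z_i,Z)$. By (R1), $d(y_{i+1},Z)\le e^\Delta d(y_i,Z)+\omega$. Hence $r/2\le d(y_m,Z)\le me^T\omega$.
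\end{proof}

\begin{theorem}\label{thm:global}
A proper geodesic space is regulable with $R=\infty$ if and only if it is isometric to a finite-dimensional normed space.
\end{theorem}

\begin{proof}
In a normed space, use $\dot x=q-x$. Conversely, let $\X$ be regulable with $R=\infty$. Let $H$ be the set of isometries joined to the identity by a path of isometries that is continuous for $d_\infty(g,h)=\sup_yd(gy,hy)$. As $d_\infty$ is bi-invariant, $H$ is a normal subgroup of the isometry group. Its closure $G$ in the compact-open topology is connected, locally compact and acts properly. Fix an orbit $Z=Gx$. It is closed.

\textbf{Step 1: the action is cocompact.} Otherwise there are points $q_j$ with $r_j=d(q_j,Z)\to\infty$. Apply Lemma \ref{lem:drift} with $m=\lceil r_j\rceil$, so that $r_j\Delta_j\to T$. After conjugating the regulator $\phi^j$ by an element of $G$, we may assume $z=x$. Consider the maps $\phi^j_{t_j+\tau\Delta_j,t_j}$, $0\le\tau\le1$. Their distortions tend to zero. By (R2), they move each point of $B(x,r_j)$ with speed at most $C$ in $\tau$. They subconverge to a path of isometries $\gamma_\tau$ which starts at the identity and is Lipschitz for $d_\infty$. So $\gamma_1\in H$. But $d(\gamma_1x,Z)\ge\delta T$, a contradiction.

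\textbf{Step 2: $G$ is a compact extension of $\R^k$.} Let $p:G\to G'$ be the quotient of Theorem \ref{thm:classical}a. Let $\mathfrak b$ be the ideal of elements of the Lie algebra of $G'$ with bounded adjoint orbit. The adjoint action on $\mathfrak b$ is bounded, so it preserves an inner product. Thus $[\mathfrak b,\mathfrak b]$ is a compact semisimple ideal. It generates a compact normal subgroup and must vanish.

For every $\varepsilon>0$, the set $H_\varepsilon=\{g\in H:d_\infty(g,\mathrm{id})\le\varepsilon\}$ generates $H$ and is invariant under conjugation. Choose a ball $O$ about $0$ in the Lie algebra such that $\exp$ is a diffeomorphism on $2O$. Then choose $\varepsilon$ with $p(H_\varepsilon)\subset\exp O$. If $\xi\in O$ and $\exp\xi\in p(H_\varepsilon)$, the adjoint orbit of $\xi$ misses $2O\setminus O$. Being connected, it stays in $O$, so $\xi\in\mathfrak b$. Hence the dense subgroup $p(H)$ is abelian. Therefore $G'$ is abelian with no torus, that is, $G'=\R^k$.

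\textbf{Step 3: there is no compact fiber.} Take a continuous, compactly supported $\chi\ge0$ on $\X$ that is positive somewhere on each orbit. With left Haar measure, put
\[
\pi(y)=\int_Gp(g)\chi(g^{-1}y)\,\mathrm{d}g\Big/\int_G\chi(g^{-1}y)\,\mathrm{d}g .
\]
Then $\pi:\X\to\R^k$ is continuous and $\pi(gy)=\pi(y)+p(g)$. It is proper by Step 1. Lift the coordinate axes to one-parameter subgroups $\gamma^i$ of $G$, choose $x_0\in\pi^{-1}(0)$, and put $\Phi(u)=\gamma^1_{u_1}\cdots\gamma^k_{u_k}x_0$. Then $\pi\Phi=\mathrm{id}$, so $\Phi$ is proper and has closed image.

Let $q$ be any point and $\phi$ its regulator. By (R1) and (R2), the maps $\pi\phi_{t,0}^{-1}\Phi$ form a proper homotopy on each bounded time interval. They have degree one and are therefore onto. So $\phi_{t,0}(\pi^{-1}(0))$ meets the image of $\Phi$ for every $t$. By (R3) these compact sets shrink to $q$. Hence $q$ lies in the image of $\Phi$.

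It follows that $\pi$ is a homeomorphism under which $G$ acts by all translations. Theorem \ref{thm:classical}b completes the proof.
\end{proof}

For the rest of this section, call $\X$ \emph{admissible} if it is complete, geodesic, regulable with a finite radius $R$, and $N$-doubling up to $R$. The constants $K,\lambda,N$ are fixed. Rescaling the metric changes only $R$.

\begin{lemma}\label{lem:limit}
To each admissible space one can assign an integer $n\le\log_2N$ with the following property. Any sequence of pointed admissible spaces $(\X_j,x_j)$ with the same $n$ and with $R_j\to\infty$ subconverges to $(V,0)$, where $V$ is an $n$-dimensional normed space. Along it, regulators for $q_j\to q$ subconverge to a regulator for $q$. Homeomorphisms with distortion tending to zero, and with displacement uniformly bounded on balls about $x_j$ of radii tending to infinity, subconverge to translations.
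\end{lemma}

\begin{proof}
First disregard $n$. By Gromov's compactness theorem, there is a proper, geodesic, $N$-doubling limit. By (R1) and (R2), the regulators are equicontinuous in $(t,s,x)$ on bounded sets, and (R1)--(R3) pass to the limit. Theorem \ref{thm:global} shows that the limit is a normed space, and comparing volumes bounds its dimension by $\log_2N$. The last claim follows from Theorem \ref{thm:classical}c.

Consequently, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that every rescaled ball $r^{-1}B(x,r)$ with $r\le c_\varepsilon R$ is $\varepsilon$-close to the unit ball of such a normed space. The unit balls of a given dimension form a compact family, and different dimensions give disjoint families. In a geodesic space, $r^{-1}B(x,r)$ depends continuously on $(x,r)$. So for small $\varepsilon$ the dimension does not depend on $(x,r)$. We call it $n$.
\end{proof}

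This lemma gives no rate of convergence. The next two subsections supply a power rate.

\subsection{Smoothing}

Inequality \eqref{eq:S2} below is the analogue of Gleason's estimate. It says that an almost isometry changes a smoothed function by an almost constant amount.

\begin{lemma}\label{lem:smooth}
Let $\X$ be admissible and $0<\rho\le R/4$. There are probability measures $\nu_y$, supported in $B(y,\rho)$, with the following properties. For an $\ell$-Lipschitz function $U$, the function $F=S_\rho U$ given by $F(y)=\int U\,\mathrm{d}\nu_y$ is $C\ell$-Lipschitz. For a homeomorphism $g$ with $\sigma(g)\le1/2$,
\begin{equation}\label{eq:S1}
\Big|F(gy)-F(y)-\int(U\circ g-U)\,\mathrm{d}\nu_y\Big|\le C\ell\rho\,\sigma(g).
\end{equation}
If also $g$ moves the points of $B(y,\rho)\cup B(z,\rho)$ by at most $s$, then
\begin{equation}\label{eq:S2}
\big|[F(gy)-F(y)]-[F(gz)-F(z)]\big|\le C\ell\Big(\rho\,\sigma(g)+\frac{s\,d(y,z)}{\rho}\Big).
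\end{equation}
\end{lemma}

\begin{proof}
We first adapt the construction of Haar measure. For continuous, compactly supported $h\ge0$, let $(h:\varepsilon)$ be the infimum of $\sum c_i$ over finite families with $c_i\ge0$ and $h\le\sum c_i1_{B(x_i,\varepsilon)}$. This quantity is monotone, homogeneous and subadditive in $h$. For $\varepsilon\le R$,
\begin{equation}\label{eq:haar}
(h:\varepsilon)\le(h:\varepsilon/2)\le N(h:\varepsilon),\qquad(h\circ g:e^{\sigma(g)}\varepsilon)\le(h:\varepsilon).
\end{equation}
Fix $h_0\ne0$. By using successive regulators along a geodesic, any point can be moved into $\{h_0>0\}$ by a bi-Lipschitz homeomorphism. So $h$ is bounded by a finite combination of functions $h_0\circ g$, and $(h:\varepsilon)/(h_0:\varepsilon)$ stays bounded as $\varepsilon\to0$. By symmetry it also stays bounded away from zero if $h\neq0$.

Define $w$ by $\log w(s)=\int_s^{s+1}\log(h_0:2^{-t})\,\mathrm{d}t$. For large $s$, $w(s)$ is comparable to $(h_0:2^{-s})$ and $\log w$ is $(\log N)$-Lipschitz. Using a translation-invariant Banach limit, set
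\[
\mu(h)=\operatorname*{LIM}_{s\to\infty}\ (h:2^{-s})/w(s).
\]
This functional is additive. Indeed, take $h'=1$ on the supports of $h_1,h_2$, and $\eta>0$. The functions $h_i/(h_1+h_2+\eta h')$ are uniformly continuous, so for small $\varepsilon$
\[
(h_1:\varepsilon)+(h_2:\varepsilon)\le(1+2\eta)\big[(h_1+h_2:\varepsilon)+\eta(h':\varepsilon)\big].
\]
Thus $\mu$ is a Radon measure of full support. By \eqref{eq:haar} and the Lipschitz bound on $\log w$, we have $\mu(gE)\le e^{C\sigma(g)}\mu(E)$ for all Borel sets $E$ and bi-Lipschitz homeomorphisms $g$. Applying this to regulators gives $\mu(B(y,r))\le C\mu(B(y,r/2))$ for $r\le R$.

Let $\nu_y$ be the probability measure proportional to $(\rho-d(y,\cdot))_+\,\mu$. The last two properties of $\mu$ give, in total variation,
\[
\|\nu_y-\nu_z\|\le C\,d(y,z)/\rho,\qquad\|\nu_{gy}-g_*\nu_y\|\le C\sigma(g).
\]
Both measures in the second inequality live on $B(gy,2\rho)$, where $U$ oscillates by at most $4\ell\rho$. This proves \eqref{eq:S1}. In the same way, the first inequality gives the Lipschitz bound for $d(y,z)\le\rho$, and hence everywhere. Finally, \eqref{eq:S2} follows from \eqref{eq:S1}, the first inequality, and $|U\circ g-U|\le\ell s$.
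\end{proof}

\subsection{Frames}

\begin{definition}
An \emph{$a$-flow at $x$} is a continuous one-parameter group $\psi_t$ of homeomorphisms of $\X$ such that $\sigma(\psi_t)\le|t|/a$ for all $t$, and $d(\psi_ty,y)\le|t|$ for $y\in B(x,a)$ and $|t|\le a$. Given $k$ such flows, write $g_u=\psi^1_{u_1}\cdots\psi^k_{u_k}$ for $u\in\R^k$. They form a \emph{$(k,b)$-frame at $(x,a)$} if
\[
d(g_uy,y)\ge|u|/b\qquad\forall y\in B(x,a),\ |u|\le a .
\]
\end{definition}

Note that $\sigma(g_u)\le|u|/a$. A frame at $(x,a)$ is also a frame at $(x',a')$ whenever $d(x,x')+a'\le a$. The next lemma shows that independence at one scale implies independence at all sufficiently smaller scales.

\begin{lemma}\label{lem:coord}
For each $b\ge1$ there are $c_b>0$ and $C_b\geq1$ with the following property. Let $\X$ be admissible, $k\le n$, $a\le R$ and $\rho\le c_ba$. Suppose that $\psi^1,\dots,\psi^k$ are $a$-flows at $x$, and that $d(g_ux,x)\ge|u|/b$ whenever $|u|=\rho$. Then there is a $C_b$-Lipschitz map $F:\X\to\R^k$ with
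\begin{equation}\label{eq:coord}
|F(\psi^i_ty)-F(y)-te_i|\le C_b\Big(\frac\rho a+\frac s\rho\Big)|t|\qquad\text{for } y\in B(x,s),\ |t|\le s\le\rho .
\end{equation}
Moreover, the flows form a $(k,2C_b)$-frame at $(x,\rho/(8C_b))$.
\end{lemma}

\begin{proof}
Rescale so that $\rho=1$, and let $0<\eta<1$. If $a$ is large in terms of $b$ and $\eta$, there is a $kb$-Lipschitz map $U:\X\to\R^k$ with
\[
|U(\psi^i_\eta y)-U(y)-\eta e_i|\le\eta^2\qquad\forall y\in B(x,1).
\]
Indeed, along a sequence of counterexamples with $a\to\infty$, Lemma \ref{lem:limit} makes the flows subconverge to translations by $tv_i$, where $\|\sum u_iv_i\|\ge|u|/b$. The Hahn--Banach theorem gives a linear map with $b$-Lipschitz components that sends $v_i$ to $e_i$. Its Lipschitz approximations give a contradiction.

Put $F=S_1U$. By \eqref{eq:S2}, the quotients $Q^i_\tau(y)=(F(\psi^i_\tau y)-F(y))/\tau$ satisfy $|Q^i_\tau(y)-Q^i_\tau(x)|\le Cb(1/a+d(x,y))$ on $B(x,2)$. Let $m_i$ be a limit point of $Q^i_\tau(x)$ as $\tau\downarrow0$. Summing along trajectories gives
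\[
|F(\psi^i_ty)-F(y)-tm_i|\le Cb(1/a+s)|t|\qquad\text{for } y\in B(x,s),\ |t|\le s\le1 .
\]
Take $y=x$ and $t=s=\eta$, and compare with \eqref{eq:S1}. We find $|m_i-e_i|\le Cb(1/a+\eta)$, which is at most $1/2$ for small $\eta$ and large $a$. Composing $F$ with the inverse of the matrix $(m_i)$ gives \eqref{eq:coord}.

We may assume $c_b\le1/(4C_b)$. For $s=\rho/(4C_b)$, the right side of \eqref{eq:coord} is at most $|t|/2$. So $|F(g_uy)-F(y)|\ge|u|/2$ for $y\in B(x,s/2)$ and $|u|\le s/2$. This is the last claim.
\end{proof}

We now enlarge a frame. It is important that the new base point is reached by the old flows, at a small cost in distortion.

\begin{lemma}\label{lem:extend}
For each $b\ge1$ there is $b'\ge1$ with the following property. Suppose that an admissible space has a $(k,b)$-frame at $(x,a)$, with $0\le k<n$ and $a\le R$. Then for every $0<r\le a/b'$ there is a $(k+1,b')$-frame at $(g_ux,r/b')$ for some $|u|\le b'r$.
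\end{lemma}

\begin{proof}
Suppose not. Then there are counterexamples $\X_j$ for $b'=j\to\infty$, with fixed $k$ and $n$, rescaled so that $r=1$. By Lemma \ref{lem:limit}, we may assume that they converge to $V$, and that the frames converge to the translations along a $k$-dimensional subspace $W$. Choose $q\in V$ with $\|q\|=d(q,W)=1$. Choose $q_j\to q$, with regulators $\phi^j\to\phi$.

\textbf{Step 1: a transverse motion in the limit.} For $\Delta=T/m$, Lemma \ref{lem:drift} gives $w\in W$ with $\|w\|\le C$, and a map $h=\phi_{t_0+\Delta,t_0}$ with $d(hw,W)\ge\delta\Delta$. As $m\to\infty$, the maps $z\mapsto(h(w+\Delta z)-w)/\Delta$ subconverge to an isometry of $V$ of bounded displacement. This is a translation by a vector $v$ with $d(v,W)\ge\delta$. Let $U$ be a linear form of norm one with $U|_W=0$ and $U(v)\ge\delta$. Let $\Lambda$ be a large constant. We fix $m$ such that $\rho=\Lambda\Delta\le1/\Lambda$ and
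\[
U(hz-z)\ge\tfrac34\delta\Delta\qquad\forall z\in B(w,2\rho).
\]

\textbf{Step 2: a transverse flow in $\X_j$.} Choose a fixed $u_0$ with $y_j=g_{u_0}x_j\to w$. Choose $1$-Lipschitz functions $U_j\to U$, and put $F_j=S_\rho U_j$. By \eqref{eq:S1}, if $\Lambda$ and then $j$ are large,
\[
F_j(\phi^j_{t_0+\Delta,t_0}y_j)-F_j(y_j)\ge\delta\Delta/2 .
\]
Divide $[t_0,t_0+\Delta]$ into equal intervals of length $\tau$. The transition map $h_\tau$ of one of them increases $F_j$ by at least $\delta\tau/2$ at some point of $B(y_j,C\Delta)$. This map has distortion at most $\tau$ and moves the points of $B(y_j,2)$ by at most $C\tau$. So \eqref{eq:S2} gives
\[
F_j(h_\tau y)-F_j(y)\ge(\delta/2-C/\Lambda)\tau\ge\delta\tau/4\qquad\forall y\in B(y_j,\Delta).
\]
Let $\tau\to0$ with $j$ fixed. By the Arzel\`a--Ascoli theorem, the powers $h_\tau^{\lfloor t/\tau\rfloor}$ subconverge to a one-parameter group $\psi_t$, with $\sigma(\psi_t)\le|t|$ and $d(\psi_ty,y)\le(e^{|t|}-1)d(y,q_j)$. Slowed by a constant factor, it is a $1$-flow at $y_j$, and
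\[
|F_j(\psi_ty_j)-F_j(y_j)|\ge c|t|\qquad\text{for }|t|\le c\Delta .
\]

\textbf{Step 3: independence.} Since $U|_W=0$, \eqref{eq:S1} shows that the old flows change $F_j$ by $o(1)$ as $j\to\infty$, uniformly on bounded sets and for bounded times. As $F_j$ is $C$-Lipschitz, for $|u|+|t|\le c\Delta$ we get
\[
d(g_u\psi_ty_j,y_j)\ge c|t|-o(1).
\]
The old frame also gives $d(g_u\psi_ty_j,y_j)\ge|u|/b-|t|$. Together, these bounds give $d(g_u\psi_ty_j,y_j)\ge(|u|+|t|)/b_1-o(1)$, with $b_1$ independent of $j$. So for large $j$, Lemma \ref{lem:coord} applies to the $k+1$ flows at $y_j$, with $a=1$, constant $2b_1$, and a fixed small scale. It gives a frame whose constant and scale do not depend on $j$. This contradicts the choice of $\X_j$.
\end{proof}

A \emph{model at $(x,r)$ with error $\varepsilon$} is a map $\iota:B(x,r)\to V$ into an $n$-dimensional normed space such that $\iota(x)=0$, $\iota$ changes distances by at most $\varepsilon$, and every point of $B_V(r)$ is within $\varepsilon$ of the image.

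\begin{lemma}\label{lem:model}
In an admissible space, for every $x$ and $r\le R$ there is a model at $(x,r)$ with error $Cr(r/R)^{1/(n+4)}$.
\end{lemma}

\begin{proof}
First suppose that there is an $(n,b)$-frame at $(x,1)$, with $b\le C$ and $R\ge1$, and that $r$ is small. We construct a model with error $Cr^{5/4}$. Below, all points are within $O(r)$ of $x$ and all vectors have size $O(r)$. Lemma \ref{lem:coord} with $\rho=r^{1/2}$ gives a $C$-Lipschitz map $F$ with $F(x)=0$ and
\begin{equation}\label{eq:transl}
F(g_uy)=F(y)+u+O(r^{1/2}|u|).
\end{equation}
Fix a small $\eta>0$. If $d(y,z)$ is small enough, there is $u$ with $|u|\le2b\,d(y,z)$ and $d(g_uy,z)\le\eta\,d(y,z)$. This follows from Lemma \ref{lem:limit} at the scale $d(y,z)$, since $n$ independent translations act transitively on the limit. Here $|u|\ge(1-\eta)d(y,z)$, so \eqref{eq:transl} gives
\begin{equation}\label{eq:colip}
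|F(z)-F(y)|\ge d(y,z)/2 .
\end{equation}

Put $D(u)=d(g_ux,x)$, so that $|u|/b\le D(u)\le|u|$. By \eqref{eq:transl} and \eqref{eq:colip}, $d(g_ug_vx,g_{u+v}x)=O(r^{3/2})$. Since $\sigma(g_u)=O(r)$, it follows that
\begin{equation}\label{eq:subadd}
D(u+v)\le D(u)+D(v)+O(r^{3/2}),\qquad D(-u)=D(u)+O(r^{3/2}).
\end{equation}
Likewise, if $u=F(y)$ and $v=F(z)-F(y)$, then $y$ and $z$ are within $O(r^{3/2})$ of $g_ux$ and $g_ug_vx$. Hence
\begin{equation}\label{eq:D}
d(y,z)=D(F(z)-F(y))+O(r^{3/2}).
\end{equation}

Let $s=r^{5/4}$. Let $\|\cdot\|$ be the norm whose unit ball is the convex hull of the vectors $\pm w/s$ with $|w|\le1$ and $D(w)\le s$. Then $|u|/b\le\|u\|\le|u|$. By Carath\'eodory's theorem, $u$ is a sum of at most $\|u\|/s$ such vectors $\pm w$ and a remainder of size $O(s)$. Since $(r/s)r^{3/2}=s$, \eqref{eq:subadd} gives $D(u)\le\|u\|+O(s)$.

In the other direction, cut a geodesic from $y$ to $z$ into pieces of length $s-Cr^{3/2}$ and one shorter piece. By \eqref{eq:D}, the increment of $F$ on each piece has norm at most $s$. So $\|F(z)-F(y)\|\le d(y,z)+O(s)$. Thus $F$ changes distances by $O(s)$. The density of its image follows from \eqref{eq:transl} with $y=x$.

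In the general case, put $\theta=(r/R)^{1/(n+4)}$, which we may assume small. Start from the empty frame at $(x,R)$ and apply Lemma \ref{lem:extend} $n$ times, each time at $\theta$ times the current scale. We obtain a homeomorphism $g$ with $\sigma(g)\le C\theta$ and an $(n,C)$-frame at $(gx,a)$, where $a=c\theta^nR$. Since $r/a\le C\theta^4$, the first part gives a model at $(gx,2r)$ with error $Cr(r/a)^{1/4}\le C\theta r$. Its composition with $g$ is the required model.
\end{proof}

\subsection{The Finsler structure}

To compare models we need a local, quantitative Mazur--Ulam theorem. Estimates of this kind go back to Gevirtz \cite{gevirtz}. We include a proof by the reflection argument of \cite{vaisala}.

\begin{lemma}\label{lem:mu}
Let $V,W$ be $n$-dimensional normed spaces. Suppose that $h:B_V(10)\to W$ fixes $0$, changes distances by at most $\varepsilon\le1$, and comes within $\varepsilon$ of every point of $B_W(9)$. Then on $B_V(1)$ it is within $C_n\varepsilon^{1/3}$ of a linear map.
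\end{lemma}

\begin{proof}
We may assume $\varepsilon$ small. Let $x,y\in B_V(1)$, $m=(x+y)/2$ and $\Omega=B(x,3)\cap B(y,3)$. Call $J:\Omega\to\Omega$ an $\eta$-reflection with center $p\in\Omega$ if the relations
\[
\|Jz-Jz'\|=\|z-z'\|,\qquad JJz=z,\qquad\|Jz-z\|=2\|z-p\|
\]
hold up to an error $\eta$. Pull back the reflection $w\mapsto hx+hy-w$ through $h$, and move the resulting points by $O(\varepsilon)$ towards $m$ so that they lie in $\Omega$. This gives an $O(\varepsilon)$-reflection whose center $p_0$ satisfies $hp_0=(hx+hy)/2+O(\varepsilon)$.

Let $J_0z=2m-z$. If $J$ is an $\eta$-reflection with center $p$, then $JJ_0J$ is a $6\eta$-reflection with center $Jm$, and $\|Jm-m\|\ge2\|p-m\|-\eta$. All centers lie in $\Omega$. So $j$ iterations give $\|p_0-m\|\le6\cdot2^{-j}+O(3^j\varepsilon)$. Taking $6^j$ comparable to $1/\varepsilon$, we see that $h$ preserves midpoints in $B_V(1)$ up to $\omega=O(\varepsilon^{1/3})$.

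Let $E$ be the supremum of the deviation of $h$ from linear interpolation on a segment in $B_V(1)$. Each point of the segment is the midpoint of an endpoint and another point of it. So $E\le E/2+\omega$. Hence $h$ preserves convex combinations of boundedly many points up to $C_n\omega$. Choose an Auerbach basis $v_i$ of $V$. For $z\in B_V(1)$, the point $z/n$ lies in the convex hull of the $\pm v_i$. Therefore the linear map $v_i\mapsto hv_i$ has the required property.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\X$ be a complete geodesic space that is regulable with constants $K,\lambda,L$ and radius $R<\infty$, and is $N$-doubling up to $R$. Then there are an integer $n\le\log_2N$ and constants $c,C>0$, the latter depending only on $N,K,L/\lambda$, such that the following hold with $\alpha=1/(3n+12)$.
\begin{enumerate}
\item $\X$ is isometric to an $n$-dimensional $\mathcal{C}^{1,\alpha}$ manifold with an $\alpha$-H\"older Finsler metric.
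\item For each $x$ there is a chart $F$ of this manifold into a normed space, defined near $B(x,cR)$, with
\[
\sigma(F|_{B(x,r)})\le C(r/R)^\alpha\qquad\forall r\le cR .
\]
The image of $B(x,r)$ contains the ball of radius $r/2$ about $F(x)$.
\item Every ball $B(q,R)$ has a neighborhood that is $C$-bi-Lipschitz to an open subset of Euclidean $\R^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Normalize $R=1$. For each $x$ and small $r$, fix a model $\iota_{x,r}$ at $(x,1000r)$ given by Lemma \ref{lem:model}. We shall choose $\tau<1/100$, and then $r_0$ small in terms of $\tau$. Let $r\le r_0$, $d(x,y)\le100r$ and $\tau r\le r'\le r$. Apply Lemma \ref{lem:mu}, with $50r'$ as unit of length, to the composition of $\iota_{x,r}$ with an approximate inverse of $\iota_{y,r'}$. This gives an affine map $\Theta$ with
\begin{equation}\label{eq:compat}
\iota_{x,r}=\Theta\circ\iota_{y,r'}+O(r^{1+\alpha})\ \text{ on }B(y,50r'),\qquad\sigma(\Theta)\le Cr^\alpha/\tau .
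\end{equation}
The constants here do not depend on $\tau$. Say that a map $F$ is \emph{$\varepsilon$-affine at $(y,r)$} if $\|F-A\circ\iota_{y,r}\|\le\varepsilon r$ on $B(y,10r)$ for an affine map $A$.

\textbf{Construction of a chart.} Fix $x$. Put $r_j=\tau^jr_0$ and $B_j=B(x,100r_0-\sum_{i<j}r_i)$. We construct maps $F_j$ that are $\varepsilon_j$-affine at $(y,r_j)$ for all $y\in B_j$, with affine maps $A_{y,j}$ of distortion at most $\log 2$. By \eqref{eq:compat}, we can start with $F_0=\iota_{x,r_0}$ and $\varepsilon_0=Cr_0^\alpha$.

Given $F_j$, write $r=r_j$ and take a maximal $r$-separated set $\{x_i\}$ in $B_j$. On the target of $\iota_i=\iota_{x_i,r}$, choose a smooth function $\chi_i\ge0$ that equals $1$ on the $2r$-ball and vanishes outside the $3r$-ball. By John's ellipsoid theorem, its derivatives of order $k\le2$ can be bounded by $Cr^{-k}$. On $B_j$ set
\[
F_{j+1}=\frac{\sum_i(\chi_iA_{x_i,j})\circ\iota_i}{\sum_i\chi_i\circ\iota_i},
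\]
where each term is extended by zero. Then $\|F_{j+1}-F_j\|\le\varepsilon_jr$.

Let $y\in B_{j+1}$. Boundedly many terms are nonzero on $B(y,r)$. For these, \eqref{eq:compat} gives $\iota_i=\Theta_i\circ\iota_{y,r}+O(r^{1+\alpha})$. So on $B(y,r/4)$,
\[
F_{j+1}=G\circ\iota_{y,r}+O(r^{1+\alpha}),\qquad G=\frac{\sum_i(\chi_iA_{x_i,j})\circ\Theta_i}{\sum_i\chi_i\circ\Theta_i}.
\]
The denominator of $G$ is at least $1$ on the $r/2$-ball. The affine maps $A_{x_i,j}\Theta_i$ and $A_{y,j}$ all approximate $F_j$, so they differ by at most $C(\varepsilon_j+r^\alpha)r$ on the $r$-ball. Hence the derivatives of $G-A_{y,j}$ of order $k\le2$ are at most $C(\varepsilon_j+r^\alpha)r^{1-k}$ on the $r/2$-ball. Replace $G$ by its first-order Taylor polynomial at $0$, and pass to $\iota_{y,\tau r}$ by \eqref{eq:compat}. We obtain
\[
\varepsilon_{j+1}\le C\tau\varepsilon_j+Cr_j^\alpha/\tau,\qquad\sigma(A_{y,j+1})\le\sigma(A_{y,j})+C(\varepsilon_j+r_j^\alpha/\tau).
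\]
Fix $\tau$ with $C\tau\le\tau^\alpha/2$, and absorb it in the constants from now on. Then $\varepsilon_j\le Cr_j^\alpha$. The distortions stay below $Cr_0^\alpha\le\log 2$ if $r_0$ is small, so the induction continues. The limit $F=\lim F_j$ is $Cr_j^\alpha$-affine at $(y,r_j)$, with the map $A_{y,j}$, for all $j$ and all $y\in B(x,80r_0)$.

\textbf{Items 1 and 2:} Transport the model norm to the target of $F$ by the linear part of $A_{y,j}$, and call the result $\|\cdot\|_{y,j}$. These norms are uniformly comparable, and
\begin{equation}\label{eq:norms}
d(z,z')=\|F(z)-F(z')\|_{y,j}+O(r_j^{1+\alpha})\qquad\forall z,z'\in B(y,10r_j).
\end{equation}
Taking $r_j$ comparable to $d(z,z')$ shows that $F$ is bi-Lipschitz on $B(x,r_0)$.

The set $F(B(y,10r_j))$ comes within $Cr_j^{1+\alpha}\le r_{j+1}$ of each point $v$ with $\|v-F(y)\|\le r_j$. Repeating this approximation at successive scales produces a Cauchy sequence whose limit is mapped to $v$. Thus $F$ maps each small ball $B(y,r)$ onto a set containing the ball of radius $cr$ about $F(y)$. In particular $F$ is open.

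It now follows from \eqref{eq:norms} that $\|\cdot\|_{y,j}$, $\|\cdot\|_{y,j+1}$ and $\|\cdot\|_{z,j}$ agree up to a factor $1+O(r_j^\alpha)$ when $d(y,z)\le r_j$. So the limit norms $\|\cdot\|_y$ exist, are $\alpha$-H\"older in $y$, and satisfy
\begin{equation}\label{eq:finsler}
d(y,z)=\big(1+O(d(y,z)^\alpha)\big)\,\|F(z)-F(y)\|_y .
\end{equation}
With the norm $\|\cdot\|_x$ on the target, this gives the distortion bound of Item 2. The claim about the image follows from this bound and openness.

A transition map between two such charts is within $Cr^{1+\alpha}$ of an affine map on every small ball of radius $r$. By Campanato's criterion \cite{campanato}, it is $\mathcal{C}^{1,\alpha}$. By \eqref{eq:finsler}, the norms $\|\cdot\|_y$ define a Finsler metric that does not depend on the chart, and every Lipschitz curve has the same length for this metric as for $d$. Since $d$ is geodesic, it is the Finsler distance. This proves Item 1.

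\textbf{Item 3:} For some $t\le C$, the regulator of $q$ maps $B(q,R)$ into the interior of $B(q,cR)$, with distortion at most $t$. Compose it with the chart at $q$ and apply John's ellipsoid theorem.
\end{proof}

\begin{remark}
The conditions (R1) and (R2) are both needed. The Heisenberg group with its Carnot--Carath\'eodory metric and its dilations satisfies (R1) and (R3). A tripod with its geodesic contractions satisfies (R2), (R3) and the upper Lipschitz bound in (R1), but the maps are not homeomorphisms. Neither space is a Finsler manifold. If an additive constant were allowed in (R1), every space bi-Lipschitz to $\R^n$ would qualify, including the cone over a short circle.
\end{remark}

\section{Discussions and applications\label{sec:app}}

We first return to the setting of \cite{wu}.

\begin{corollary}
Let $\X$ be a complete connected Riemannian manifold. Suppose that every point is a uniformly globally exponentially stable equilibrium of a globally Lipschitz $\mathcal{C}^1$ system, with constants independent of the point. Then $\X$ is isometric to Euclidean space. If $\X$ is homogeneous, one such equilibrium suffices.
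\end{corollary}

\begin{proof}
By Lemma \ref{lem:riem} and Theorem \ref{thm:global}, $\X$ is a normed space. It is then isometric to its own tangent space, which is Euclidean. In the homogeneous case, isometries carry one system to every point.
\end{proof}

Stabilizability also singles out the smooth manifolds among compact spaces.

\begin{corollary}
A compact connected metrizable space is homeomorphic to a closed smooth manifold if and only if it admits a doubling geodesic metric that is regulable for some constants.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, such a metric gives a $\mathcal{C}^1$ structure, and every $\mathcal{C}^1$ manifold is smoothable. Conversely, on a closed Riemannian manifold, use the negative gradient of $d(\cdot,q)^2/2$, cut off inside the injectivity radius, and apply Lemma \ref{lem:riem}.
\end{proof}

For Riemannian manifolds and Lipschitz vector fields, the exponent can be determined exactly. From now on $|\cdot|$ is the Euclidean or Riemannian norm. The extremal example needs a uniform pole placement lemma. Recall that a matrix is \emph{Hessenberg} if $a_{ij}=0$ for $j<i-1$.

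\begin{lemma}\label{lem:hess}
There is a compact set $\mathcal A$ of Hurwitz Hessenberg $n\times n$ matrices such that, for every $q\in\R^n$, some $A\in\mathcal A$ satisfies $Aq\in\R e_1$.
\end{lemma}

\begin{proof}
Let $\mathcal A_m$ be the compact set of Hessenberg matrices with norm at most $m$ and spectrum in $\{\operatorname{Re}z\le-1/m\}$. The set of $q$ for which $\mathcal A_m$ contains a suitable matrix is closed. So if the lemma fails, for each $m$ there is a vector $q=q^{(m)}$ outside this set with no zero coordinate. Pass to a subsequence along which all ratios $q_i/q_j$ converge in $[-\infty,\infty]$.

Split $\{1,\dots,n\}$ into consecutive blocks as follows. The first block ends at the last index $p$ for which $q_p/\max_i|q_i|$ does not tend to zero. Repeat with the remaining coordinates. For a block $I$ with last index $p$, the ratios $q_i/q_p$ have finite limits for $i\in I$ and tend to zero for $i>p$.

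If $i\in I$ is not the first index of $I$, set $(Ax)_i=x_{i-1}-(q_{i-1}/q_p)x_p$. In the limit these rows form a Hessenberg block with unit subdiagonal, which is controllable from its first coordinate. So some first row $\kappa_I$ makes the block Hurwitz. For the first index $i$ of $I$, set
\[
(Ax)_i=\kappa_Ix_I-(\kappa_Iq_I/q_{i-1})\,x_{i-1},
\]
omitting the last term if $i=1$. Then $A$ is Hessenberg and $Aq\in\R e_1$. Moreover, $A$ converges to a block diagonal Hurwitz matrix. Hence $A\in\mathcal A_m$ for large $m$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $n\ge2$.
\begin{enumerate}
\item Let $\X$ be a complete connected Riemannian $n$-manifold. Suppose that each point $q$ has a $\mathcal{C}^1$ field $f_q(t,x)$ with $|\nabla f_q|\le L$ whose flow satisfies (R3), with the same $K,\lambda,L$ and $R<\infty$. Then every ball of radius $r\le R$ admits an embedding $\Psi$ into Euclidean $\R^n$ with
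\[
\sigma(\Psi)\le C(r/R)^{1/(n-1)},\qquad C=C(n,K,L/\lambda).
\]
\item There are $K,\lambda,L,c>0$, depending only on $n$, with the following property. For every small $r$, some smooth complete metric on $\R^n$ satisfies the hypotheses of Item 1 with $R=1$ and time-invariant fields, and has a ball of radius $r$ all of whose embeddings into Euclidean space have distortion at least $c\,r^{1/(n-1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Item 1:} Normalize $L=R=1$. By Lemma \ref{lem:riem}, Theorem \ref{thm:main} applies with radius $1/4$. Call $\mathcal{C}^1$ vector fields $E_1,\dots,E_k$ a \emph{Lipschitz frame at $(x,a)$} if they are orthonormal at $x$ and $E_u=\sum u_iE_i$ satisfies $|\nabla E_u|\le|u|/a$. Then $\big||E_u(y)|-|u|\big|\le|u|\,d(x,y)/a$. Let $h_u$ be the time-one map of $E_u$, and put $\Phi(u)=h_u(x)$. For $|u|\le a$ we have
\begin{equation}\label{eq:Phi}
\sigma(h_u)\le|u|/a,\qquad d(\Phi(u),x)\le2|u|,\qquad|\mathrm{d}\Phi_u(w)-E_w(\Phi(u))|\le C|u||w|/a .
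\end{equation}
The first two bounds follow as in Lemma \ref{lem:riem}. For the third, put $Z(s)=\mathrm{d}\Phi_{su}(sw)-sE_w(\Phi(su))$. Then $Z(0)=0$ and
\[
\tfrac{\mathrm{D}}{\mathrm{d}s}Z=\nabla_ZE_u+s(\nabla_{E_w}E_u-\nabla_{E_u}E_w),
\]
and Gr\"onwall's inequality applies.

Let $k<n$ and $a\le 1$. For a small $\eta>0$, define $T'$ by $Ke^{-\lambda T'}=\eta$. Put $\delta'=\eta e^{-T'}/2$ and $M=2(K+1)T'+1$. Let $\rho/a$ be small in terms of $\eta$. We claim that, for some $q\in B(x,\rho)$, $t\geq0$ and $|u|\le M\rho$, the component of $f_q(t,\Phi(u))$ orthogonal to the $E_i$ has length at least $\delta'\rho$.

Suppose not, and fix $q\in B(x,\rho)$. Define $v(t,u)$ by requiring that $E_v(\Phi(u))$ be the orthogonal projection of $f_q(t,\Phi(u))$ on the span of the $E_i$. Solve $\dot u=v(t,u)$ with $u(0)=0$. Put $z(t)=\Phi(u(t))$ and $y(t)=\phi_{t,0}x$. As long as $t\le T'$, $|u|\le M\rho$ and $d(y,z)\le\rho$, we have $|v|\le2(K+1)\rho$. Then \eqref{eq:Phi} gives
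\[
|\dot z-f_q(t,z)|\le\delta'\rho+CM\rho^2/a\le2\delta'\rho .
\]
By \eqref{eq:gronwall}, $d(y,z)\le\eta\rho$, and also $|u|<M\rho$. So these bounds persist up to time $T'$, and $d(z(T'),q)\le2\eta\rho$. Since $q$ was arbitrary and $\Phi$ is $2$-Lipschitz on $\{|u|\le M\rho\}$, the ball $B(x,\rho)$ is covered by $(CM/\eta)^k$ balls of radius $3\eta\rho$. By Item 2 of Theorem \ref{thm:main}, at least $c\eta^{-n}$ such balls are needed. As $M=O(\log(1/\eta))$, this is impossible for a suitable fixed $\eta$. The claim follows.

At the point $x'=\Phi(u)$ given by the claim, write $f_q(t,x')=E_v(x')+w$, with $w$ orthogonal to the $E_i$. Then $|w|\ge\delta'\rho$ and $|v|\le C\rho\le a$. The field $(f_q(t,\cdot)-E_v)/|w|$ has covariant derivative at most $2/(\delta'\rho)$. After orthonormalizing the old fields at $x'$, we get a Lipschitz frame of $k+1$ fields at $(x',c\rho)$. The map $h_u$ carries $x$ to $x'$ with distortion at most $C\rho/a$.

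Now let $r$ be small and $\theta=r^{1/(n-1)}$. Start from the empty frame at $(x,1)$. The first step does not move the point, so there we take $\rho=c$. In each of the next $n-2$ steps we take $\rho=\theta a$. This yields a diffeomorphism $h$ with $\sigma(h)\le C\theta$, and a Lipschitz frame of $n-1$ fields at $(hx,a)$, where $a=c\theta^{n-2}$. The ball $B(hx,a)$ lies in a chart, so it is orientable. On it, the Hodge dual of $E_1\wedge\dots\wedge E_{n-1}$ completes the frame at the cost of a constant factor in $a$.

For the completed frame, \eqref{eq:Phi} gives $|\mathrm{d}\Phi_u(w)|=(1+O(|u|/a))|w|$ for $|u|\le ca$. So $\Phi$ is a local diffeomorphism there. Lift the radial segments of the chart of Theorem \ref{thm:main} through $\Phi$, as in \cite{john}. Lengths change by a bounded factor, so this defines a continuous right inverse $\Psi_0$ of $\Phi$ on $B(hx,ca)$, with $\Psi_0(hx)=0$. Integrating $\mathrm{d}\Psi_0$ along geodesics and $\mathrm{d}\Phi$ along segments shows that $\Psi_0$ has distortion at most $Cr/a\le C\theta$ on $B(hx,2r)$. We take $\Psi=\Psi_0\circ h$.

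For $c\le r\le1$, first shrink the ball with the regulator of its center. This costs a bounded distortion.

\textbf{Item 2:} For small $\theta$, let $\ell_i=\theta^{\min(i,n-1)}$ for $0\le i\le n$, and $\xi_i=x_i/\ell_i$. Let $0\le\chi\le1$ be smooth, supported in $[-1,1]^n$ and equal to $1$ on $[-\frac12,\frac12]^n$. Consider the metric
\[
\mathrm{d}x_1^2+\dots+\mathrm{d}x_{n-1}^2+e^{2w}\mathrm{d}x_n^2,\qquad w=\chi(\xi)\log\cosh(\sqrt\theta\,\xi_{n-1}).
\]
Here $0\le w\le\theta$, and $|\partial_iw|\le C\theta/\ell_i=C/\ell_{i-1}$ for $i<n$. Use the orthonormal frame $Y_i=\partial_i$ for $i<n$ and $Y_n=e^{-w}\partial_n$. Its only nonzero covariant derivatives are
\[
\nabla_{Y_n}Y_i=(\partial_iw)Y_n\quad(i<n),\qquad\nabla_{Y_n}Y_n=-\sum_{i<n}(\partial_iw)Y_i .
\]

Given $q$, take $A$ from Lemma \ref{lem:hess}. Put $P(x)=\zeta(x-q)A(x-q)$ and $f_q=\sum P_iY_i$, where $\zeta$ is a fixed cutoff equal to $1$ on a large ball. The maps $P$ are uniformly bounded and uniformly Lipschitz. For $i\ge2$ we have $(Aq)_i=0$, and $(Ax)_i$ involves only $x_{i-1},\dots,x_n$. So $|P_i|\le C\ell_{i-1}$ on the support of $w$, for every $i$. The formulas above then give $|\nabla f_q|\le L$, with $L$ depending only on $n$.

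Where $\zeta=1$, the system reads $\dot x=A(x-q)+O(\theta|x-q|)$. The matrices in the compact set $\mathcal A$ have quadratic Lyapunov functions with uniform bounds. Hence (R3) holds with $R=1$ and uniform $K,\lambda$, if $\theta$ is small and the ball on which $\zeta=1$ is large enough.

Finally, let $r=\theta^{n-1}/4$. The ball $B(0,r)$ is isometric to a ball in the product of $\R^{n-2}$ with the hyperbolic plane of curvature $-\theta/(4r)^2$. In that plane, take three points at distance $r$ from $0$, at mutual angles $2\pi/3$. By the hyperbolic law of cosines, their mutual distance $s$ satisfies $s^2\ge3r^2(1+c\theta)$. On the other hand, any four points of Euclidean space satisfy
\[
\sum_{1\le i<j\le3}|y_i-y_j|^2\le3\sum_{i=1}^3|y_i-y_0|^2 .
\]
So every embedding $\Psi$ of the ball has $e^{4\sigma(\Psi)}\ge1+c\theta$. Since $\theta=(4r)^{1/(n-1)}$, the proof is complete.
\end{proof}

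\section{Concluding remarks}

We have shown that the hypotheses of the intrinsic converse Lyapunov theorem, when met uniformly at all points of a complete doubling geodesic space, produce the manifold, its Finsler metric, and coordinates on the whole ball of attraction. In this regime the resemblance to the Euclidean theory noted in \cite{wu} is forced by the hypotheses. Our results say nothing about a single equilibrium on an inhomogeneous space. We do not know the best exponent in Theorem \ref{thm:main}, or whether its doubling assumption can be weakened to properness, as in Theorem \ref{thm:global}.

\end{document}
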